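\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\He{\mathbb{H}}
\def\Spin{\mathsf S}
\def\dd{\bm d}
\def\F{\mathcal F}
\def\G{\mathcal G}
\def\B{\mathcal B}
\def\1{\mathbf 1}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\ent}{Ent}
\DeclareMathOperator{\dist}{dist}

\title{The log-Sobolev inequality and mixing for spin systems\\ with dissipative interactions of arbitrary order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider unbounded spins on $\Z^d$, with values in $\R^n$ or in the Heisenberg group, and nearest neighbour interactions of arbitrary polynomial order and arbitrary strength. We assume that the energy of a bond grows at least quadratically, controls its own gradient, and increases at a definite rate when both spins, or the larger one, are dilated. The phase need not dominate the interaction. We prove that the log-Sobolev inequality, the spectral gap inequality and exponential decay of correlations are equivalent, each being required uniformly over finite volumes and over boundary conditions bounded by a fixed large constant. They imply that the tempered Gibbs measure is unique and satisfies the log-Sobolev inequality. This carries the equivalence theorem of Stroock--Zegarlinski and Yoshida beyond interactions with bounded mixed derivatives. We also give a polynomial interaction on $\Z$, outside our class, which mixes exponentially fast but has no spectral gap at any positive coupling.
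\end{abstract}

\section{Introduction}

For compact spins, the uniform logarithmic Sobolev inequality has a purely static description. Stroock and Zegarlinski \cite{SZ} showed that it is equivalent to a uniform spectral gap and to the mixing condition of Dobrushin and Shlosman \cite{DS}; see also Lu and Yau \cite{LY} and Martinelli and Olivieri \cite{MO}. The purpose of this paper is to prove such an equivalence for unbounded spins with interactions of order higher than two.

The theory for unbounded spins was built for quadratic interactions, or for interactions $V$ with $\|\nabla_x\nabla_yV\|_\infty<\infty$. The inequality was obtained in dimension one by Zegarlinski \cite{Z2}, and at weak coupling by Yoshida \cite{Y1} and Bodineau and Helffer \cite{BH}. Yoshida \cite{Y2} proved its equivalence with mixing for ferromagnets. Otto and Reznikoff \cite{OR}, Menz \cite{Me} and Henderson and Menz \cite{HM} removed the sign condition and allowed infinite range. In \cite{HM} the passage from the spectral gap to mixing needs bounded mixed derivatives, and the passage from mixing to the log-Sobolev inequality needs an exactly quadratic interaction. Remark 2.8 there raises the question of more general interactions. For the $\phi^4$ model, Bauerschmidt and Dagallier \cite{BD} reached the critical point.

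Higher order interactions were studied by Papageorgiou \cite{Pa} on $\Z$ and by Inglis and Papageorgiou \cite{IP} on $\Z^d$. Both papers assume a one site inequality that is uniform in the boundary conditions. Konstantopoulos and Papageorgiou \cite{KP}, whose work is our starting point, need the one site inequality only for the measure without interactions. They assume that the interaction increases radially in each spin and that $|\nabla V|^2$ is bounded in terms of the phase. All three papers work at weak coupling.

There are two obstacles to a theory at arbitrary coupling. The usual finite speed of propagation estimate, which turns a spectral gap into decay of correlations, requires bounded mixed derivatives. Moreover, uniformity over all boundary conditions can fail for a single site, however weak the coupling (Section \ref{sec:counter}). We therefore impose our conditions only for boundary spins in a fixed ball, as Dobrushin and Pecherski \cite{DP} did in their uniqueness criterion. The difficulty is that this class of measures is not closed under conditioning on a given set of sites.

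Our method is to reveal the spins cluster by cluster, so that every conditional measure stays in the class. Each step is paid for by a coercive inequality for a whole cluster of large spins, with a constant independent of its size. This inequality is a many site version of the $U$-bounds of Hebisch and Zegarlinski \cite{HZ}, which are used for one site in \cite{IP,KP}. We also borrow the martingale decomposition of entropy from \cite{LY}, alternating conditional expectations from \cite{Z1}, and coupling ideas from \cite{DS,BM}. For recent a priori bounds on large spins, see \cite{PV1}.

\subsection{General framework}

On $\Z^d$ we use the $\ell^1$ distance and put $Q_n(k)=\{i:|i-k|\le n\}$. A bond is a pair $e=\{i,j\}$ with $|i-j|=1$.

The spin space $\Spin$ is a Carnot group with identity $0$, Haar measure $dx$, horizontal gradient $\nabla$ and homogeneous dimension $N$. We write $\dd(x)$ for the Carnot--Carath\'eodory distance from $0$ to $x$, and ``Lipschitz'' refers to this metric. We use three standard facts: $|\nabla\dd|=1$ a.e.\ \cite{MS}; the $L^2$ Poincar\'e inequality holds on balls \cite{Je}; and $\|u\|_{N/(N-1)}\le C\|\nabla u\|_1$ \cite{VSC}. Put
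\[
Du=\dd\,\langle\nabla\dd,\nabla u\rangle .
\]
We assume that for some $\kappa$
\begin{equation}\label{eq:div}
-\int Du\,dx\le\kappa\int u\,dx
\end{equation}
for every Lipschitz $u\ge0$ with compact support in $\{\dd>1\}$. On $\R^n$ we have $D=x\cdot\nabla$ and $\kappa=n$.

Each bond $e=\{i,j\}$ carries a locally Lipschitz energy $h_e(x_i,x_j)$. A system with phase $\phi$ and interaction $V$ corresponds to
\begin{equation}\label{eq:model}
h_e(x,y)=\frac{\phi(x)+\phi(y)}{2d}+J_eV(x,y)+\text{constant}.
\end{equation}
For finite $\Lambda\subset\Z^d$ and $\omega\in\Spin^{\Z^d}$ let
\[
H_\Lambda=\sum_{e\cap\Lambda\ne\emptyset}h_e,\qquad
\E^{\Lambda,\omega}(dx_\Lambda)=\frac{e^{-H_\Lambda(x)}\,dx_\Lambda}{Z^{\Lambda,\omega}},\qquad x=\omega\text{ off }\Lambda .
\]
We view $\E^{\Lambda,\omega}$ as a measure on $\Spin^{\Z^d}$ and use the same symbol for its expectation. A Gibbs measure $\nu$ for this specification is \emph{tempered} if $\sup_i\nu[\dd(x_i)^m]<\infty$ for every $m$.

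We write $|\nabla_Af|^2=\sum_{i\in A}|\nabla_if|^2$ and $\ent_\mu(f^2)=\mu[f^2\log(f^2/\mu f^2)]$. The total variation distance between the marginals of $\mu$ and $\mu'$ on $S\subset\Z^d$ is $\|\mu-\mu'\|_S\in[0,1]$. Functional inequalities are stated for bounded Lipschitz functions. By truncation and cut-off they extend to locally Lipschitz $f$ with $f,|\nabla f|\in L^2$.

\subsection{The Heisenberg group}

The group $\He_1$ is $\R^3$ with $\nabla=(X_1,X_2)$, where $X_1=\partial_1-\frac12x_2\partial_3$ and $X_2=\partial_2+\frac12x_1\partial_3$. Outside the unit ball, $(X_1^2+X_2^2)\dd\le\kappa'/\dd$ in the sense of distributions \cite{HZ}. Testing this against $\dd u$ gives \eqref{eq:div} with $\kappa=\kappa'+1$. So $\He_1$ is an allowed spin space.

\section{Assumptions and main results}

\noindent\textbf{Assumptions on the bond energies.} There are $c\in(0,1]$, $r<\infty$ and constants $(C_K)_{K>0}$ such that every $h=h_e$, with its two arguments taken in either order, satisfies
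\begin{gather}
c\,(1+\dd(x)^2+\dd(y)^2)\le h\le c^{-1}(1+\dd(x)+\dd(y))^r,\qquad|\nabla h|\le c^{-1}h,\tag{H1}\\
D_xh+D_yh\ge ch-c^{-1},\tag{H2}\\
D_xh\ge ch-C_K\quad\text{whenever }\dd(y)^2\le\dd(x)^2+K.\tag{H3}
\end{gather}
Bounds on derivatives are meant almost everywhere, and those on the $x$ derivative alone for every $y$ and almost every $x$. We call such energies \emph{dissipative}. Condition (H2) concerns the dilation of both spins and (H3) that of the larger one. No smallness, convexity or translation invariance is assumed, and $r$ is arbitrary.

Fix $R$ and let $\Omega_R=\{\omega:\dd(\omega_i)\le R\text{ for all }i\}$. The effect of freezing one spin is measured by
\[
\psi(n)=\sup\big\{\|\E^{\Lambda,\omega}-\E^{\Lambda\setminus\{l\},\omega}\|_{\{i:|i-l|\ge n\}}:\ \Lambda\text{ finite},\ l\in\Lambda,\ \omega\in\Omega_R\big\},\qquad n\ge1 .
\]
We set $\psi(n)=1$ for $n\le0$.

\begin{thm}\label{thm:main}
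Assume (H1)--(H3). There are $\eta>0$, depending only on $d$, and $R_0$, depending only on $d$, $\kappa$ and the constants in (H1)--(H3), such that for each $R\ge R_0$ the following conditions are equivalent. In each of them the constants $C,\gamma>0$ are independent of the finite set $\Lambda$ and of $\omega\in\Omega_R$.
\begin{itemize}
\item[(LS)] $\ent_{\E^{\Lambda,\omega}}(f^2)\le C\,\E^{\Lambda,\omega}|\nabla_\Lambda f|^2$ for all $f$.
\item[(SG)] $\var_{\E^{\Lambda,\omega}}(f)\le C\,\E^{\Lambda,\omega}|\nabla_\Lambda f|^2$ for all $f$.
\item[(DC)] $|\cov_{\E^{\Lambda,\omega}}(g,F)|\le C|S|e^{-\gamma\dist(S,S')}\|g\|_\infty\|F\|_\infty$ for all $S,S'\subset\Lambda$ and all bounded measurable $g=g(x_S)$, $F=F(x_{S'})$.
\item[(SM)] $\psi(n)\le Ce^{-\gamma n}$ for all $n\ge1$.
\item[(FS)] $\psi(n)\le\eta n^{-d}$ for some $n\ge1$.
\end{itemize}
\end{thm}

We call the system \emph{$R$-mixing} when these conditions hold. We do not claim that this property is independent of $R$. One value of $R$ suffices in infinite volume.

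\begin{thm}\label{thm:gibbs}
Assume (H1)--(H3) and $R$-mixing for some $R\ge R_0$. Then there is exactly one tempered Gibbs measure $\nu$, and for some $\mathfrak C$ and all bounded Lipschitz local functions $f$,
\[
\nu\Big[f^2\log\frac{f^2}{\nu f^2}\Big]\le\mathfrak C\,\nu|\nabla f|^2 .
\]
\end{thm}

Here are three ways to verify the conditions. The first is the analogue of Yoshida's criterion \cite{Y2}.

\begin{cor}\label{cor:crit}
Assume (H1)--(H3) and let $R\ge R_0$.
\begin{itemize}
\item[(a)] Let $\Spin=\R$, $h_e\in C^2$ and $\partial_x\partial_yh_e\le0$. The system is $R$-mixing if and only if $\cov_{\E^{\Lambda,\omega}}(x_i,x_j)\le Ce^{-\gamma|i-j|}$ uniformly in $\Lambda$ and $\omega\in\Omega_R$.
\item[(b)] Let the energies $h^t_e$ satisfy (H1)--(H3) with the same constants as $h_e$, and let $\sup_e|h_e^t-h_e|\to0$ locally uniformly as $t\to0$. If $(h_e)$ is $R$-mixing, so is $(h_e^t)$ for small $t$.
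\item[(c)] If $d=1$, the system is $R$-mixing.
\end{itemize}
\end{cor}

\subsection{Polynomial interactions and the case of the Heisenberg group}

Let $p\ge2$ and let $\phi$ be locally Lipschitz with
\begin{equation}\label{eq:phase}
\min(\phi,D\phi)\ge a\dd^p-b,\qquad|\nabla\phi|\le b(1+\dd)^{p-1}
\end{equation}
for some $a,b>0$. This covers every nonconstant polynomial on $\R$ that is bounded below, and $\dd^p+\lambda\dd^{p-1}\cos\dd$ for $|\lambda|<p$. Consider the following interactions.
\begin{itemize}
\item[(E1)] Any locally Lipschitz $V$ with $|\nabla V|\le b(1+\dd(x)+\dd(y))^{s-1}$, where $1\le s<p$.
\item[(E2)] $V=(\dd(x)+\dd(y))^s$ with any $s\ge1$.
\item[(E3)] $V=U(x-y)$, where $\Spin=\R$ and $U$ is any polynomial bounded below, or $\Spin=\R^n$ and $U=|\cdot|^s$ with any $s\ge2$.
\end{itemize}
The example in \cite{KP} is (E2) on $\He_1$ with $s\le(p+2)/2$. Type (E3) includes the pinned Fermi--Pasta--Ulam--Tsingou lattices.

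\begin{thm}\label{thm:ex}
Let $\phi$ satisfy \eqref{eq:phase}, let $V$ be a finite sum of interactions of types (E1)--(E3), and let $0\le J_e\le J$. For every $J$, the energies \eqref{eq:model}, with a suitable additive constant, satisfy (H1)--(H3). The tempered Gibbs measure is unique and satisfies the log-Sobolev inequality in each of these cases:
\begin{itemize}
\item[(i)] $d=1$ and $J$ is arbitrary;
\item[(ii)] $d$ is arbitrary and $J$ is small;
\item[(iii)] $d\ge2$, $\Spin=\R$, $\phi=x^4+\lambda x^2$, the term $-\beta xy$ is added to each $h_e$, where $\beta\ge0$ is any value below the critical point $\beta_c$ of the $\phi^4$ model, and $J$ is small depending on $\beta$.
\end{itemize}
\end{thm}

Some hypothesis on the shape of the interaction is needed, even in dimension one and at weak coupling.

\begin{thm}\label{thm:counter}
Let $d=1$, $\Spin=\R^2$ and $\phi(x)=|x|^2$. There is a nonnegative polynomial $V$ of degree six such that, for every constant coupling $J>0$ and every $R$, (SM) holds and (SG) fails. For every $J>0$ there is also a translation invariant tempered Gibbs measure without a spectral gap.
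\end{thm}

The paper is organized as follows. Section \ref{sec:coercive} contains the coercive inequality. Section \ref{sec:mix} shows that (DC), (SM) and (FS) are equivalent and follow from (SG). Sections \ref{sec:cluster} and \ref{sec:further} estimate the entropy of one cluster. Theorems \ref{thm:main} and \ref{thm:gibbs} are proved in Section \ref{sec:LS}, and the other statements in Section \ref{sec:ex}.

Constants $C,\gamma>0$ may change from line to line. They may depend on $d$, $\Spin$, $R$, the constants in (H1)--(H3) and those in the condition being assumed, but never on $\Lambda$, $\omega$ or $f$.

\section{A coercive inequality for clusters}\label{sec:coercive}

Call a site \emph{large} if its spin has $\dd>R$. Call $(\Lambda,\omega)$ \emph{admissible} if no site outside $\Lambda$ and adjacent to it is large in $\omega$. The law of $x_\Lambda$ is then the same as for some boundary condition in $\Omega_R$. Unless stated otherwise, $\E=\E^{\Lambda,\omega}$ for an admissible pair, and $\P$ is the corresponding probability.

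Put
\[
\alpha=(12d)^{-2},\qquad\epsilon=(2^{-2d-1}\alpha)^2,\qquad K=256c^{-2}(1+\log(1/\epsilon)),\qquad C'=\max(C_K,c^{-1}).
\]
Choose $R_0$ so that every $R\ge R_0$ satisfies
\begin{equation}\label{eq:R}
R^2\ge2K,\qquad c^2R^2\ge\max(64\kappa,4C'),\qquad R\ge16c^{-3}.
\end{equation}
Let $s_i=\dd(x_i)^2$. We define two continuous nondecreasing functions $\theta_i$ and $q_i$ of $s_i$.
\begin{itemize}
\item $\theta_i=0$ for $s_i\le R^2-K$, $\theta_i=1$ for $s_i\ge R^2-K/2$, and $\theta_i$ is affine in between.
\item $q_i=\epsilon$ for $s_i\le R^2-K/2$, $q_i=1$ for $s_i\ge R^2$, and $\log q_i$ is affine in between.
\end{itemize}
Given the spins, we \emph{mark} the sites $i\in\Lambda$ independently with probabilities $q_i$, and we include the marks in $\E$. Large sites of $\Lambda$ are always marked. Test functions never depend on the marks.

A \emph{cluster} is a connected component of marked sites. Let $A_j$ be the cluster of $j$, with $A_j=\emptyset$ if $j$ is unmarked. For $\emptyset\ne A\subset\Lambda$, let $\bar A$ be the union of $A$ and its neighbours in $\Lambda$, and put
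\[
W_A=\prod_{i\in A}q_i\prod_{i\in\bar A\setminus A}(1-q_i).
\]
This is the conditional probability, given the spins, that $A$ is a union of clusters. Note that $H_A\ge c|A|$ and $|\bar A|\le(2d+1)|A|$.

\begin{lem}\label{lem:coercive}
Let $\emptyset\ne A\subset\Lambda$. Let $w=1$, or $w=h_e/H_A$ for a bond $e$ meeting $A$. Then $\E W_A\le2\epsilon^{|A|/2}$, and
\begin{equation}\label{eq:coercive}
\E[wW_AH_Ag^2]\le C\,\E[wW_A|\nabla_Ag|^2]+C|A|\epsilon^{|A|/2}\,\E g^2
\end{equation}
for every bounded measurable $g$ that is Lipschitz in $x_A$.
\end{lem}

\begin{proof}
Define
\[
Y=\sum_{i\in A}\theta_iD_i,\qquad\theta_e=\max_{i\in e\cap A}\theta_i,\qquad\Theta=\sum_{e\cap A\ne\emptyset}\theta_eh_e .
\]
By (H1), $\Theta\ge c\sum_{i\in A}\theta_is_i$. We work on $\{W_A>0\}$, where no outside neighbour of $A$ is large.

If $e=\{i,j\}\subset A$ and $s_i\ge s_j$, then (H2) and (H3) give
\[
Yh_e=(\theta_i-\theta_j)D_ih_e+\theta_j(D_i+D_j)h_e\ge\theta_e(ch_e-C').
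\]
If $i\in A$, $j\notin A$ and $\theta_i>0$, then $s_j\le R^2\le s_i+K$, and (H3) gives the same bound. When $\theta_e>0$ we have $h_e\ge cR^2/2$, so $C'\le ch_e/2$ by \eqref{eq:R}. Hence
\begin{equation}\label{eq:drift}
YH_\Lambda=YH_A\ge\tfrac c2\Theta .
\end{equation}

Put $F=wW_Ag^2$. Apply \eqref{eq:div} in the variable $x_i$ to $\theta_iFe^{-H_\Lambda}$, using a cut-off at infinity which is removed by (H1). Summing over $i\in A$ gives
\[
\E[F\,YH_A]\le\E\Big[F\sum_{i\in A}(\kappa\theta_i+D_i\theta_i+\theta_iD_i\log q_i)\Big]+\E[F\,Y\log w]+2\E[wW_Ag\,Yg].
\]
We bound the three terms. Since $D_is_i=2s_i$, each summand in the first is at most
\[
\kappa+4R^2(1+\log(1/\epsilon))/K\le b_0:=c^2R^2/32 .
\]
If $w=h_e/H_A$, then $YH_A\ge0$, and $\dd(x_i)\ge R/2$ when $\theta_i>0$. So (H1) gives
\[
Y\log w\le\frac1c\sum_{i\in A}\theta_i\dd(x_i)\le\frac{2\Theta}{c^2R}\le\frac c8\Theta .
\]
Finally, $2|g\,Yg|\le2|g|\sqrt{\Theta/c}\,|\nabla_Ag|\le\frac c8\Theta g^2+8c^{-2}|\nabla_Ag|^2$. With \eqref{eq:drift} we obtain
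\begin{equation}\label{eq:raw}
\E\big[F\big(\tfrac c4\Theta-b_0|A|\big)\big]\le8c^{-2}\,\E[wW_A|\nabla_Ag|^2].
\end{equation}

Let $E$ be the event that fewer than half of the sites of $A$ have $\theta_i=1$. On $E$, at least half have $q_i=\epsilon$, so $W_A\le\epsilon^{|A|/2}$. Off $E$ we have $\Theta\ge c|A|R^2/4$, that is, $b_0|A|\le\frac c8\Theta$. Taking $g=w=1$ in \eqref{eq:raw} gives $\E[W_A\1_{E^c}]\le\E[W_A\1_E]$, which proves the first assertion.

In general, since $w\le1$,
\[
\tfrac c8\E[F\Theta]\le8c^{-2}\E[wW_A|\nabla_Ag|^2]+b_0|A|\epsilon^{|A|/2}\E g^2 .
\]
A bond with $\theta_e<1$ has no large endpoint, so its energy is at most $C$. Therefore $H_A\le\Theta+C|A|\le C\Theta+C|A|\1_E$, and \eqref{eq:coercive} follows.
\end{proof}

Fix a nonempty $S\subset\Lambda$. There are at most $2^{(2d+1)n}$ sets $A\supset S$ of size $n$ all of whose components meet $S$. Indeed, for independent fair marks, the events ``the union of the clusters meeting $S$ is $A$'' are disjoint and have probabilities $2^{-|\bar A|}$. In particular
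\begin{equation}\label{eq:count}
\sum_{A\ni j\text{ connected},\ |A|=n}|A|\epsilon^{|A|/2}\le n\alpha^n\le e^{-n}.
\end{equation}

A bond $e$ meets at most one cluster $A$. Put $\Gamma_e(g)=(h_e/H_A)|\nabla_Ag|^2$ if it meets one, and $\Gamma_e(g)=0$ otherwise. Then
\begin{equation}\label{eq:Gamma}
\sum_e\Gamma_e(g)\le|\nabla_\Lambda g|^2 .
\end{equation}

\begin{cor}\label{cor:apriori}
The following hold uniformly over admissible pairs.
\begin{itemize}
\item[(a)] $\P(\text{all sites of }S\text{ are marked})\le4\alpha^{|S|}$ and $\P(|A_j|=n)\le2\alpha^n$.
\item[(b)] $\E[h_eg^2]\le C\E g^2+C\E\Gamma_e(g)$ for each bond $e$ meeting $\Lambda$.
\item[(c)] $\E h_e^m\le C_m$ for each such bond and each $m$.
\item[(d)] $\var(g)\le C_{|\Lambda|}\,\E|\nabla_\Lambda g|^2$.
\item[(e)] For $i\in\Lambda$, the density of $x_i$ is at least $1/C$ on $\{\dd\le R+2\}$.
\end{itemize}
\end{cor}

\begin{proof}
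Part (a) follows from $\E W_A\le2\epsilon^{|A|/2}$ and the counting bound. For (b), note that $h_e\le C$ if $e$ meets no cluster. Then sum \eqref{eq:coercive}, with $w=h_e/H_A$, over the connected sets $A$ meeting $e$. For (c), apply (b) to $g=(h_e\wedge M)^{m/2}$, which has $|\nabla g|\le mg/c$, let $M\to\infty$ and use induction on $m$.

For (d), summing (b) gives $\E[H_\Lambda g^2]\le C|\Lambda|\E g^2+C\E|\nabla_\Lambda g|^2$. Outside $\{\dd\le M\}^\Lambda$ we have $H_\Lambda\ge cM^2$. For $M$ large in terms of $|\Lambda|$, that region therefore contributes at most $\frac12\E g^2+\E|\nabla_\Lambda g|^2$ to $\E g^2$. On $\{\dd\le M\}^\Lambda$ the oscillation of $H_\Lambda$ is at most $C_{|\Lambda|}$. Subtract from $g$ its Haar average on that set and use the tensorized Poincar\'e inequality on balls.

For (e), by (a) no neighbour of $i$ is large with probability at least $1-8d\alpha\ge\frac12$. On that event (H1) bounds the conditional density of $x_i$ from below.
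\end{proof}

We record a consequence of (a). Couple two measures with boundary conditions in $\Omega_R$ in any way, and call a site \emph{high} if it is large in at least one copy. At least half of any set of high sites is large in the same copy. Thus
\begin{equation}\label{eq:path}
\P(\text{a given site starts a self-avoiding path of $t$ high sites})\le(2d)^t\cdot2\cdot2^t\cdot4\alpha^{t/2}=8\cdot3^{-t}.
\end{equation}

\section{Sweeping out inequalities and decay of correlations}\label{sec:mix}

Let $\Lambda'\subset\Lambda$, and let $(\Lambda,x)$ and $(\Lambda',x)$ be admissible. Then for every $S$,
\begin{equation}\label{eq:pin}
\|\E^{\Lambda,x}-\E^{\Lambda',x}\|_S\le\sum_{l\in\Lambda\setminus\Lambda'}\psi(\dist(l,S)).
\end{equation}
This is trivial if $S$ meets $\Lambda\setminus\Lambda'$. Otherwise, replacing the large spins of $x$ by $0$ does not change the left side, and we remove the sites one at a time. Similarly, if $\omega,\omega'\in\Omega_R$ differ only at $l\notin\Lambda$, comparison with $\E^{\Lambda\cup\{l\},\omega}$ gives
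\begin{equation}\label{eq:change}
\|\E^{\Lambda,\omega}-\E^{\Lambda,\omega'}\|_S\le2\psi(\dist(l,S)).
\end{equation}

To \emph{explore from} $S\subset\Lambda$ means to reveal the spins in $S$, and then to keep revealing all neighbours in $\Lambda$ of revealed large sites. Let $T$ be the final revealed set. The event $\{T=T_0\}$ depends only on $x_{T_0}$. So the conditional law after the exploration is $\E^{\Lambda\setminus T,x}$, and $(\Lambda\setminus T,x)$ is admissible.

Let $\chi(n)$ be the supremum of $|\cov(g,F)|$ over admissible pairs, sites $l\in\Z^d$ and functions with $|g|,|F|\le1$, where $g$ depends on the neighbours of $l$ and $F$ on the sites at distance at least $n$ from $l$.

\begin{lem}\label{lem:chi}
$\psi(n)\le C\chi(n)$ for $n\ge1$. In particular, (DC) implies (SM).
\end{lem}

\begin{proof}
Let $\mu_1$ and $\mu_2$ be the laws of $x_{\Lambda\setminus\{l\}}$ under $\E^{\Lambda,\omega}$ and $\E^{\Lambda\setminus\{l\},\omega}$. Let $E$ be the event that no neighbour of $l$ is large. Define probability densities $g_1,g_2$ with respect to $\mu_1,\mu_2$ by
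\[
g_1\propto\1_E\Big(\int e^{-H_{\{l\}}}dx_l\Big)^{-1},\qquad g_2\propto\1_E\,e^{H_{\{l\}}}\big|_{x_l=\omega_l}.
\]
Both remove the bonds at $l$ and restrict to $E$, so $g_1\mu_1=g_2\mu_2$. They depend only on the neighbours of $l$. They are bounded by $C$, because of (H1) and $\mu_i(E)\ge\frac12$. Now use $\mu_1F-\mu_2F=\cov_{\mu_2}(g_2,F)-\cov_{\mu_1}(g_1,F)$.
\end{proof}

The next lemma replaces the finite speed of propagation. We use alternating conditional expectations, whose range grows by at most one at each step.

\begin{lem}\label{lem:sweep}
If (SG) holds, then $\chi(n)=O(n^{-m})$ for every $m$. Hence (SG) implies (FS).
\end{lem}

\begin{proof}
Take $g$ and $l$ as in the definition of $\chi$, and put $I_n=\{i\in\Lambda\cap Q_n(l):|i-l|\equiv n\bmod2\}$. No two sites of $I_n$ are adjacent, so $\E^{I_n,x}$ is a product measure. Define $u_0=g$ and $u_n(x)=\E^{I_n,x}u_{n-1}$. By induction $u_{n-1}$ depends only on $x_{I_n}$. With $v_n=\var(u_n)$ we have
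\[
v_{n-1}-v_n=\E\var_{I_n}(u_{n-1}),
\]
where the subscript $I_n$ refers to $\E^{I_n,x}$. For $i\in I_{n+1}$, differentiation under the integral gives
\[
\nabla_iu_n=-\sum_{j\in I_n,\ |j-i|=1}\cov_{I_n}(u_{n-1},\nabla_ih_{\{i,j\}}).
\]
In the $j$th covariance we may replace $u_{n-1}$ by its conditional expectation given $x_j$. Under a product measure, the variances of these conditional expectations sum to at most $\var_{I_n}(u_{n-1})$. By Cauchy--Schwarz and (H1),
\[
|\nabla_\Lambda u_n|^2\le CM_n\var_{I_n}(u_{n-1}),\qquad M_n=\max_{e\cap I_n\ne\emptyset}\E^{I_n,x}h_e^2 .
\]
Fix $L$ and $m$. Corollary \ref{cor:apriori}(c) and Jensen's inequality give $\E[M_n;M_n>\sqrt L]\le C_mL^{-2m}$ for $n\le L$. Since $|u_{n-1}|\le1$, (SG) yields
\[
v_n\le C\sqrt L\,(v_{n-1}-v_n)+C_mL^{-2m},\qquad1\le n\le L .
\]
Iterating, $v_L\le\exp(-L/(1+C\sqrt L))+C_mL^{-2m}$. If $|F|\le1$ and $F$ does not depend on $x_{Q_L(l)}$, then $|\cov(g,F)|=|\cov(u_L,F)|\le\sqrt{v_L}$.
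\end{proof}

\begin{lem}\label{lem:FS}
For a suitable $\eta=\eta(d)$, (FS) implies (SM). Moreover, (SM) implies (DC).
\end{lem}

\begin{proof}
Let $\psi(n)\le\eta n^{-d}$ with $\eta\le1$, and let $S=\{i\in\Lambda:|i-l|=n\}$. Couple $X\sim\E^{\Lambda,\omega}$ and $X'\sim\E^{\Lambda\setminus\{l\},\omega}$ so that $\P(X_S\ne X'_S)\le\psi(n)$ and the two copies are conditionally independent given $(X_S,X_S')$. On $\{X_S=X'_S\}$ their conditional laws outside $Q_n(l)$ coincide.

Reveal both copies on $S$, and keep revealing the neighbours in $\Lambda\setminus Q_n(l)$ of revealed high sites. Call the revealed set $T$. On $\Lambda\setminus(Q_n(l)\cup T)$ the two conditional laws belong to the specification, with admissible boundary conditions that differ only on $T$. By \eqref{eq:change}, for $M>n$ the total variation distance between $X$ and $X'$ on $\{i:|i-l|\ge M\}$ is at most
\[
2\sum_j\P(X_S\ne X'_S,\ j\in T)\,\psi(M-|j-l|).
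\]
The convention $\psi=1$ on nonpositive integers covers the case where $T$ reaches distance $M$.

If $|j-l|=n+t$, then $\P(j\in T)\le16d\,3^{-t}$ by \eqref{eq:path}. There are at most $C_dn^{d-1}(1+t)^{d-1}$ such $j$. Using $\min(a,b)\le a^{1-1/(2d)}b^{1/(2d)}$, we get
\[
\psi(M)\le\sum_{t\ge0}p_t\,\psi(M-n-t),\qquad p_t=C_d\sqrt\eta\,(1+t)^{d-1}3^{-t/(2d)}.
\]
Choose $\eta$ so that $\sum p_t\le\frac12$, and then $\gamma>0$ so that $\sum p_te^{\gamma(n+t)}\le1$. The bound $\psi(M)\le e^{-\gamma(M-n)}$ is trivial for $M\le n$ and follows for all $M$ by induction.

Now assume (SM), with $\gamma\le1$, and let $g,F$ be as in (DC) with norms at most one. Explore from $S$. By \eqref{eq:pin} and \eqref{eq:path},
\[
|\cov(g,F)|\le2\sum_j\P(j\in T)\psi(\dist(j,S'))\le Ce^{-\gamma\dist(S,S')}\sum_j(e/3)^{\dist(j,S)}.
\]
The last sum is at most $C|S|$.
\end{proof}

\section{A log-Sobolev inequality for one cluster}\label{sec:cluster}

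In this section and the next, $f$ is bounded and Lipschitz, $\inf f>0$ and $\E f^2=1$. For a $\sigma$-algebra $\G$ put $f_\G=\E[f^2|\G]^{1/2}$, and write $f_S$ when $\G=\sigma(x_S)$. By Jensen's inequality,
\begin{equation}\label{eq:mono}
(f_\G-1)^2\le\E[(f_{\G'}-1)^2\,|\,\G]\qquad\text{if }\G\subset\G'.
\end{equation}
If $S\supset\bar A$, the conditional law of $x_{\Lambda\setminus S}$ given $x_S$ does not depend on $x_A$. Hence
\begin{equation}\label{eq:grad}
|\nabla_Af_S|^2\le\E[|\nabla_Af|^2\,|\,x_S],
\end{equation}
and Lemma \ref{lem:coercive} gives
\begin{equation}\label{eq:tight}
\E[W_AH_A(f_S-1)^2]\le C\E[W_A|\nabla_Af|^2]+C|A|\epsilon^{|A|/2}\E(f_S-1)^2 .
\end{equation}

Fix $k\in\Lambda$ and define the local Hellinger distances
\[
\delta(n)=\E(f_{Q_n(k)}-1)^2,\qquad n\ge0 .
\]
For the value $A=\emptyset$ of $A_k$, set $\bar A=\{k\}$, $W_A=1-q_k$ and $H_A=0$. Let $\mathcal C$ be generated by $A_k$ and the spins in $\bar A_k$. On $\{A_k=A\}$ we have $f_{\mathcal C}=f_{\bar A}$, since $W_A$ depends only on $x_{\bar A}$. Let $\partial_k$ be the set of bonds joining $\bar A_k$ to $\Lambda\setminus\bar A_k$.

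\begin{prop}\label{prop:cluster}
Put $\mathsf x=\E[(1+H_{A_k})(f_{\mathcal C}-1)^2]$. Then
\begin{align}
\mathsf x&\le C\,\E|\nabla_{A_k}f|^2+C\sum_{n\ge0}e^{-n}\delta(n),\label{eq:x}\\
\ent(f_{\mathcal C}^2)&\le C\,\E\Big[|\nabla_{\bar A_k}f|^2+\sum_{e\in\partial_k}\Gamma_e(f)\Big]+C\mathsf x .\label{eq:ent}
\end{align}
\end{prop}

We first need an inequality for the product measure $\mu_A=W_A\,dx_{\bar A}$.

\begin{lem}\label{lem:L1}
Let $u\ge0$ be Lipschitz on $\Spin^{\bar A}$, with Gaussian decay of $u$ and $\nabla u$. Then
\[
\int u\log\frac{u}{\int u\,d\mu_A}\,d\mu_A\le C\sum_{i\in\bar A}\int(|\nabla_iu|+u)\,d\mu_A .
\]
\end{lem}

\begin{proof}
Consider one factor $\varrho\,dx$, with $\varrho=q$ or $\varrho=1-q$. We claim that
\[
\int u|\nabla\varrho|\,dx\le C\int(|\nabla u|+u)\varrho\,dx .
\]
For $\varrho=q$ this follows from $|\nabla q|\le Cq$. For $\varrho=1-q$, apply \eqref{eq:div} to $\theta(1-q)u$, and note that $\theta=1$ and $Dq\ge|\nabla q|$ wherever $\nabla q\ne0$.

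Put $v=\varrho u$ and $m=\int v\,dx$. The inequalities of Jensen and H\"older give
\[
\int v\log\frac vm\,dx\le Nm\log\frac{\|v\|_{N/(N-1)}}{m}\le N\|v\|_{N/(N-1)},\qquad
\int v\log\frac1\varrho\,dx\le C\|v\|_{N/(N-1)} .
\]
Here we used $\log\varrho\in L^N(\{\varrho>0\})$: on that set $\log\varrho$ vanishes outside a ball and has at most a logarithmic singularity in $\dd$. The Sobolev inequality and the claim now prove the lemma for one factor.

In general, let $u_i$ be the integral of $u$ over all factors after the $i$th. The left side is the sum over $i$ of the integrals of $u_i\log(u_i/u_{i-1})$ over the first $i$ factors. Apply the one factor inequality to each term and move the gradient inside the integral defining $u_i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cluster}]
All sums over $A$ run over the possible values of $A_k$. We have
\[
\mathsf x=\sum_A\E[W_A(1+H_A)(f_{\bar A}-1)^2],\qquad\bar A\subset Q_{|A|}(k).
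\]
The term $A=\emptyset$ is at most $\delta(0)$. So \eqref{eq:x} follows from \eqref{eq:tight}, \eqref{eq:mono} and \eqref{eq:count}.

For \eqref{eq:ent} we use the elementary bounds
\begin{equation}\label{eq:elem}
t\log t-t+1\le(t-2)_+\log(t-2)_++C(\sqrt t-1)^2,\qquad t\1_{t>2}\le12(\sqrt t-1)^2 .
\end{equation}
Fix $A$. Put $G=f_{\bar A}^2$, let $\rho$ be the density of $x_{\bar A}$ with respect to Haar measure, and let $u=\rho\,(G-2)_+$. Since $\int u\,d\mu_A\le1$, Lemma \ref{lem:L1} gives
\begin{equation}\label{eq:tail}
\E[W_A(G-2)_+\log(G-2)_+]\le C\sum_{i\in\bar A}\int|\nabla_iu|\,d\mu_A+\E\Big[W_A(G-2)_+\Big(C|\bar A|+\log\frac1\rho\Big)\Big].
\end{equation}

Successive conditioning and Corollary \ref{cor:apriori}(e) give $\rho\ge e^{-C|\bar A|}$ at configurations without large spins. Also, $\rho$ depends on $x_A$ only through the factor $e^{-H_A}$. Comparing with $x_A=0$, we get $\log(1/\rho)\le H_A+C|\bar A|$ on $\{W_A>0\}$.

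Next, $u=(\rho G-2\rho)_+$, and $\rho G$ is the integral of $f^2e^{-H_\Lambda}/Z^{\Lambda,\omega}$ over $x_{\Lambda\setminus\bar A}$. Differentiate, and use (H1) and $2f|\nabla_if|\le f^2+|\nabla_if|^2$. This gives
\[
|\nabla_iu|\le\rho\,\E[|\nabla_if|^2\,|\,x_{\bar A}]+C\rho\,\1_{G>2}\sum_{e\ni i}\E[h_e(f^2+1)\,|\,x_{\bar A}].
\]
On $\{W_A>0\}$ there are three kinds of bonds meeting $\bar A$. Those meeting $A$ have energies that are functions of $x_{\bar A}$ and sum to $H_A$. Those meeting neither $A$ nor $\Lambda\setminus\bar A$ have $h_e\le C$. For the rest, apply Corollary \ref{cor:apriori}(b),(c) to the admissible pair $(\Lambda\setminus\bar A,x)$:
\[
\E[h_e(f^2+1)\,|\,x_{\bar A}]\le C(G+1)+C\,\E^{\Lambda\setminus\bar A,x}\Gamma_e(f).
\]
On $\{A_k=A\}$ the clusters in $\Lambda\setminus\bar A$ are clusters in $\Lambda$, so $\Gamma_e(f)$ means the same in both volumes. Since $|\bar A|\le C(1+H_A)$, the right side of \eqref{eq:tail} is at most
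\[
C\,\E\Big[\1_{A_k=A}\Big(|\nabla_{\bar A}f|^2+\sum_{e\in\partial_k}\Gamma_e(f)\Big)\Big]+C\,\E[W_A(1+H_A)G\1_{G>2}].
\]
Finally, $\ent(f_{\mathcal C}^2)=\sum_A\E[W_A(G\log G-G+1)]$. Summing over $A$ and using \eqref{eq:elem} proves \eqref{eq:ent}.
\end{proof}

\section{Further sweeping out inequalities}\label{sec:further}

It remains to control $\delta(n)$, and here mixing enters. The following lemma holds on any probability space with regular conditional laws.

\begin{lem}\label{lem:hell}
Let $\F_0\subset\dots\subset\F_M$ be a filtration with $\F_0$ trivial, let $\B\subset\F_M$, and put $f_j=f_{\F_j}$. Let $a_j\ge0$ be $\F_j$-measurable. Suppose that the conditional laws on $\B$ given $\F_j$ and given $\F_{j-1}$ differ in total variation by at most $a_j^2$, and that
\[
\sum_{j=1}^M\big(a_j+\E[a_j|\F_{j-1}]\big)\le\Sigma\quad\text{a.s.}
\]
for a constant $\Sigma\ge1$. Then, with a numerical constant $C$,
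\[
\E(f_\B-1)^2\le C\Sigma\,\mathsf A,\qquad\text{where}\quad\mathsf A=\sum_{j=1}^M\E[a_j(f_j-f_{j-1})^2].
\]
\end{lem}

\begin{proof}
Let $g=(f_\B^2-1)/(f_\B^2+1)$. Then $|g|\le1$ and
\[
I:=\E[(f^2-1)g]=\E[(f_\B^2+1)g^2]\ge\max\big(\E g^2,\ \E(f_\B-1)^2\big).
\]
Put $z_j=\E[g^2|\F_j]\le1$. Let $v$ be $g$ or $g^2$, and put $v_j=\E[v|\F_j]$. Cauchy--Schwarz, applied to the variation of the difference of the two conditional laws, gives
\[
|v_j-v_{j-1}|\le a_j\sqrt{2(z_j+z_{j-1})}.
\]
Both $(f_j^2)$ and $(v_j)$ are martingales. So for every stopping time $\tau\le M$,
\begin{equation}\label{eq:stop}
\E[f_\tau^2v_\tau]-\E v=\sum_j\E[\1_{j\le\tau}(f_j^2-f_{j-1}^2)(v_j-v_{j-1})]\le\sqrt{2\mathsf A\mathsf B},
\end{equation}
where
\[
\mathsf B=\sum_j\E[a_j(f_j+f_{j-1})^2(z_j+z_{j-1})].
\]
Taking $v=g$ and $\tau=M$ gives $I\le\sqrt{2\mathsf A\mathsf B}$. Taking $v=g^2$ then gives $\E[f_\tau^2z_\tau]\le2\sqrt{2\mathsf A\mathsf B}$ for every $\tau$.

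For both $i=j$ and $i=j-1$ we have $(f_j+f_{j-1})^2\le8f_i^2+2(f_j-f_{j-1})^2$. Therefore
\[
\mathsf B\le4\mathsf A+8\sum_{j=0}^M\E[b_jf_j^2z_j],\qquad b_j=a_j+\E[a_{j+1}|\F_j],
\]
with $a_0=a_{M+1}=0$. The $b_j$ are adapted and have sum at most $\Sigma$. Thus $\tau_t=\inf\{j:b_0+\dots+b_j>t\}\wedge M$ is a stopping time, and
\[
\sum_jb_jf_j^2z_j\le\int_0^\Sigma f_{\tau_t}^2z_{\tau_t}\,dt .
\]
It follows that $\mathsf B\le4\mathsf A+16\Sigma\sqrt{2\mathsf A\mathsf B}$. Hence $\mathsf B\le C\Sigma^2\mathsf A$ and $I\le C\Sigma\mathsf A$.
\end{proof}

We use it first to bound a Hellinger distance by gradient terms and a small multiple of Hellinger distances on larger sets. Below, $|\nabla_{A_j}f|^2/|A_j|$ is zero when $A_j=\emptyset$.

\begin{prop}\label{prop:local}
Assume (SM). For $\ell\ge1$ and even $L\ge4\ell$,
\[
\delta(\ell)\le C_L\sum_{j\in\Lambda\cap Q_{L+1}(k)}\E\Big[|\nabla_jf|^2+\frac{|\nabla_{A_j}f|^2}{|A_j|}\Big]
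+Ce^{-\gamma L}\delta(L+1)+CL^d\sum_{n\ge L/2}e^{-n}\delta(4n),
\]
where $C$ and $\gamma$ do not depend on $\ell$ or $L$.
\end{prop}

\begin{proof}
Write $Q_n=Q_n(k)$ and $\tilde f=f_{Q_{L+1}}$. Explore from $\Lambda\setminus Q_L$, and let $\G$ be generated by $T$ and the spins in $T\cap Q_{L+1}$. Then $\G\subset\sigma(x_{Q_{L+1}})$, and given $\G$ the law of $x_{\Lambda\setminus T}$ is $\E^{\Lambda\setminus T,x}$.

Let $E=\{T\cap Q_{L/2}\ne\emptyset\}$. Off $E$, by \eqref{eq:pin} and (SM), conditioning on $\G$ changes the law of $x_{Q_\ell}$ by an amount exponentially small in $L$. Apply Lemma \ref{lem:hell} with
\[
\B=\sigma(x_{Q_\ell}),\quad\F_1=\G,\quad\F_2=\sigma(x_{Q_{L+1}}),\quad a_1=Ce^{-\gamma L}+\1_E,\quad a_2=1 .
\]
Using also \eqref{eq:mono}, we get
\[
\delta(\ell)\le C\,\E(\tilde f-f_\G)^2+Ce^{-\gamma L}\delta(L+1)+C\,\E[\1_E(\tilde f-1)^2].
\]
As $\tilde f\ge0$, we have $\E(\tilde f-f_\G)^2\le2\E\var(\tilde f|\G)$. By Corollary \ref{cor:apriori}(d) and \eqref{eq:grad}, this is at most $C_L\E|\nabla_{\Lambda\cap Q_L}f|^2$.

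For $j\in\Lambda$ with $|j-k|=L+1$, let $E_j$ be the event that $j$ starts a self-avoiding path of $L/2$ large sites in $\Lambda\cap Q_{L+1}$. These events cover $E$. Each depends only on $x_{Q_{L+1}}$ and forces $|A_j|\ge L/2$. Apply \eqref{eq:mono} with $\G'$ generated by $x_{Q_{L+1}}$, $A_j$ and $x_{\bar A_j}$. Then use \eqref{eq:tight}, divided by $|A|$, and \eqref{eq:count}:
\begin{align*}
\E[\1_{E_j}(\tilde f-1)^2]&\le\sum_{A\ni j\text{ connected},\ |A|\ge L/2}\E[W_A(f_{Q_{L+1}\cup\bar A}-1)^2]\\
&\le C\,\E\frac{|\nabla_{A_j}f|^2}{|A_j|}+C\sum_{n\ge L/2}e^{-n}\delta(4n).
\end{align*}
Here we used $Q_{L+1}\cup\bar A\subset Q_{4|A|}$. Summing over $j$ finishes the proof.
\end{proof}

\section{The log-Sobolev inequality in finite and infinite volume}\label{sec:LS}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Linearization gives (LS)$\Rightarrow$(SG), and (SM)$\Rightarrow$(FS) is clear. Section \ref{sec:mix} gives (SG)$\Rightarrow$(FS)$\Rightarrow$(SM)$\Leftrightarrow$(DC). We now prove (SM)$\Rightarrow$(LS). Replacing $f$ by $(f^2+t)^{1/2}$ and letting $t\downarrow0$ at the end, we may assume $\inf f>0$. Put $\mathcal E=\E|\nabla_\Lambda f|^2$.

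\emph{The filtration.} Enumerate $\Lambda$ as $k_1,\dots,k_M$, and start with $\Lambda_0=\Lambda$. At step $j$, if $k_j\in\Lambda_{j-1}$, reveal the marks and the spins on $T_j=\bar A_{k_j}\cap\Lambda_{j-1}$. Otherwise put $T_j=\emptyset$. Let $\Lambda_j=\Lambda_{j-1}\setminus T_j$, let $\F_j$ be the information revealed so far, and put $f_j=f_{\F_j}$.

Every revealed neighbour of $\Lambda_j$ is unmarked. So $(\Lambda_j,x)$ is admissible, and the clusters in $\Lambda_j$ are clusters in $\Lambda$. The revealed set is determined by the marks on it. Hence, given $\F_j$, the remaining spins and marks have law $\E^{\Lambda_j,x}$. We may therefore apply Sections \ref{sec:cluster} and \ref{sec:further} conditionally on $\F_{j-1}$, to the function $f/f_{j-1}$ and the site $k_j$, and multiply the result by $f_{j-1}^2$. Define
\begin{align*}
\mathsf X&=\sum_j\E[(1+H_{A_{k_j}})(f_j-f_{j-1})^2]<\infty,\\
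\mathsf Y(n)&=\sum_j\E\Big[\1_{k_j\in\Lambda_{j-1}}\big(\E[f^2|\F_{j-1},x_{Q_n(k_j)}]^{1/2}-f_{j-1}\big)^2\Big].
\end{align*}

\emph{Summing the cluster inequalities.} We have $\ent(f^2)=\sum_j\E[f_j^2\log(f_j^2/f_{j-1}^2)]$. The sets $T_j$ are disjoint, and a given bond joins $T_j$ to $\Lambda_j$ for at most one $j$. So Proposition \ref{prop:cluster} and \eqref{eq:Gamma} give
\begin{equation}\label{eq:sum1}
\ent(f^2)\le C\mathcal E+C\mathsf X,\qquad\mathsf X\le C\mathcal E+C\sum_{n\ge0}e^{-n}\mathsf Y(n).
\end{equation}
Since $\sum_{i\in\Lambda}|\nabla_{A_i}f|^2/|A_i|\le|\nabla_\Lambda f|^2$, Proposition \ref{prop:local} gives
\begin{equation}\label{eq:sum2}
\mathsf Y(\ell)\le C_L\mathcal E+Ce^{-\gamma L}\mathsf Y(L+1)+CL^d\sum_{n\ge L/2}e^{-n}\mathsf Y(4n).
\end{equation}

\emph{A bound in the other direction.} We claim that
\begin{equation}\label{eq:sum3}
\mathsf Y(n)\le C(1+n)^{2d}\,\mathsf X .
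\end{equation}
Fix $i$ and condition on $\F_{i-1}$. We apply Lemma \ref{lem:hell} to $(\F_j)_{j\ge i-1}$ and $\B=\sigma(x_{Q_n(k_i)})$, with
\[
a^i_j=\sum_{l\in T_j}\psi(|l-k_i|-n)^{1/2}.
\]
The total variation hypothesis holds by \eqref{eq:pin}. By (SM), $\sum_{l\in\Z^d}\psi(|l|-n)^{1/2}\le C(1+n)^d$. Each site lies in only one $T_j$. Also, $l\in T_j$ forces $|A_{k_j}|\ge|l-k_j|$, so Corollary \ref{cor:apriori}(a) gives
\[
\sum_j\P(l\in T_j|\F_{j-1})\le C\sum_je^{-|l-k_j|}\le C .
\]
Thus we may take $\Sigma=C(1+n)^d$, and
\[
\mathsf Y(n)\le C(1+n)^d\sum_j\E\Big[\sum_{i\le j}a_j^i\,(f_j-f_{j-1})^2\Big].
\]
Now $\sum_ia_j^i\le C(1+n)^d|T_j|$ and $|T_j|\le C(1+H_{A_{k_j}})$. This proves \eqref{eq:sum3}.

\emph{Conclusion.} By \eqref{eq:mono}, $\mathsf Y$ is nondecreasing. Split the sum in \eqref{eq:sum1} at $\ell$, and use \eqref{eq:sum2} and \eqref{eq:sum3}:
\[
\mathsf X\le C_L\mathcal E+C\Big(\sum_{n>\ell}n^{2d}e^{-n}+L^{2d}e^{-\gamma L}+L^d\sum_{n\ge L/2}n^{2d}e^{-n}\Big)\mathsf X .
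\]
Take $L=4\ell$, with $\ell$ so large that the coefficient of $\mathsf X$ is at most $\frac12$. This choice does not depend on $\Lambda$ or $\omega$. Then $\mathsf X\le C\mathcal E$, and \eqref{eq:sum1} gives (LS).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gibbs}]
Take two admissible pairs whose volumes contain $Q_n(0)$. By \eqref{eq:pin}, \eqref{eq:change} and (SM), their marginals on a fixed finite set $S$ differ by at most $C_Se^{-\gamma n}$. So these measures converge locally in total variation to a single measure $\nu$. Since the interaction has finite range, $\nu$ is a Gibbs measure. It is tempered by Corollary \ref{cor:apriori}(c), and (LS) passes to the limit.

Let $\nu'$ be any tempered Gibbs measure, with marks added as before. We show that all its clusters are finite. Fix $k$, write $Q_L=Q_L(k)$, and let $A^L$ be the cluster of $k$ within $Q_L$. Put
\[
\xi_n=\max_{i\in Q_{n+1}}(1+\dd(x_i))^{2r}.
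\]
Temperedness gives $\nu'\xi_n=O(\sqrt n)$.

Let $1\le L\le n$. Given the spins outside $Q_L$, the law inside is $f^2\E^{Q_L,0}$, where $f$ depends only on the spins in $Q_L\setminus Q_{L-1}$. By (H1), $|\nabla_if|^2\le C\xi_nf^2$. Apply \eqref{eq:coercive} to $\E^{Q_L,0}$ with $g=f$ and $w=1$. Divide by $|A|$, sum over connected $A\ni k$ with $|A|\ge L$, and integrate over the outside spins. As $A^{L-1}\subset A^L\cap Q_{L-1}$, we obtain
\[
\nu'(|A_k|=\infty)\le\nu'(|A^L|\ge L)\le C\,\nu'\Big[\xi_n\1_{k\text{ marked}}\Big(1-\frac{|A^{L-1}|}{|A^L|}\Big)\Big]+Ce^{-L}.
\]
Sum over $L\le n$ and use $1-t\le\log(1/t)$. This gives $n\,\nu'(|A_k|=\infty)=O(\sqrt n\log n)$, so $A_k$ is finite almost surely.

Now explore from the complement of $Q_n$ under $\nu'$. For fixed $m$, the probability that $T$ meets $Q_m$ tends to zero as $n\to\infty$. When it does not, the conditional law comes from an admissible pair whose volume contains $Q_m$. Letting $n\to\infty$ and then $m\to\infty$ gives $\nu'=\nu$.
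\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Verifying the conditions}

\begin{proof}[Proof of Corollary \ref{cor:crit}]
(a) Assume (DC). Truncate $x_i$ and $x_j$ at height $e^{\gamma|i-j|/4}$ and use the fourth moment bound from Corollary \ref{cor:apriori}(c). This gives exponential decay of $\cov(x_i,x_j)$.

Conversely, assume this decay. The conditional law given $x_l=t$ is stochastically increasing in $t$ \cite{Pr}. So $m_j(t)=\E[x_j|x_l=t]$ is nondecreasing. For independent copies $t,t'$ of $x_l$,
\[
2\cov(x_l,x_j)=\E[(t-t')(m_j(t)-m_j(t'))].
\]
The integrand is nonnegative. It is at least $|m_j(t)-m_j(\omega_l)|$ if $t\ge\omega_l$ and $t'\le-R-1$, or if $t<\omega_l$ and $t'\ge R+1$. By Corollary \ref{cor:apriori}(e), $\E|m_j(t)-m_j(\omega_l)|\le C\cov(x_l,x_j)$. Coupling monotonically given $t$, we obtain $X\sim\E^{\Lambda,\omega}$ and $X'\sim\E^{\Lambda\setminus\{l\},\omega}$ with
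\[
\E|X_j-X'_j|\le Ce^{-\gamma|j-l|}.
\]

Let $n\ge R$. The spins on the sphere $\{i\in\Lambda:|i-l|=n\}$ are independent given their neighbours. Outside an event of probability $O(n^{-m})$, for any $m$, all these neighbours are bounded by $n$ in both copies. For such boundary values (H1) gives $Z^{\{i\},x}\ge e^{-Cn^r}$ and $\int e^{-H_{\{i\}}/2}dx_i\le C$, so $\E^{\{i\},x}H_{\{i\}}\le Cn^r$ by Jensen's inequality. Differentiating in the boundary values shows that $\E^{\{i\},x}$ is then $Cn^r$-Lipschitz in total variation. So the two laws on the sphere differ by $O(n^{-m})$. By the Markov property $\psi(n)=O(n^{-m})$, and (FS) holds.

(b) Use a subscript $t$ for the perturbed system. Its constants in Section \ref{sec:coercive} and Lemma \ref{lem:chi} do not depend on $t$. Fix a large even $n$. By (H1), $\E_t^{\Lambda',\omega'}\to\E^{\Lambda',\omega'}$ in total variation, uniformly over $|\Lambda'|\le|Q_n(0)|$ and $\omega'\in\Omega_R$.

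Let $g$ and $l$ be as in the definition of $\chi$, and explore from $\Lambda\setminus Q_n(l)$ under $\E_t^{\Lambda,\omega}$. By \eqref{eq:path}, $T$ misses $Q_{n/2}(l)$ except with probability $Cn^d3^{-n/2}$. In that case $\E_t^{\Lambda\setminus T,x}g=\E^{\Lambda\setminus T,x}g+o(1)$ as $t\to0$, and by \eqref{eq:pin} the right side is within $Ce^{-\gamma n}+o(1)$ of the constant $\E^{\Lambda,\omega}g$. Hence
\[
\limsup_{t\to0}\psi_t(n+1)\le C\limsup_{t\to0}\chi_t(n+1)\le Ce^{-\gamma n}.
\]
Taking $n$ large and then $t$ small gives (FS).

(c) Let $X\sim\E^{\Lambda,\omega}$ and $X'\sim\E^{\Lambda\setminus\{l\},\omega}$. Read to the right from $l$, both are Markov chains with the same transition kernels. By Corollary \ref{cor:apriori}(e), the kernels started from two spins that are not large can be coupled to agree with probability at least some $c_1>0$. Use a maximal coupling at each step.

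As in \eqref{eq:path}, the probability that at least $n$ of the sites $l,\dots,l+2n-1$ are high is at most $2\cdot4^n\cdot4\alpha^{n/2}=8\cdot3^{-n}$. So the chains have not met by $l+2n$ with probability at most $(1-c_1)^n+8\cdot3^{-n}$. The left side is conditionally independent of the right given the spin at $l$, and is coupled in the same way. This proves (SM).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ex}]
Let $h^0=(\phi(x)+\phi(y))/(2d)+\text{constant}$. By \eqref{eq:phase}, $h^0$ is comparable to $1+\dd(x)^p+\dd(y)^p$. In the region of (H3) we have $\dd(y)^p\le2^{p/2}(\dd(x)^p+K^{p/2})$. So $h^0$ satisfies (H1)--(H3). An interaction of type (E1) adds only terms of lower order to $h$, $|\nabla h|$, $D_xh$ and $D_yh$.

For (E2) and (E3) we may assume $V\ge0$ and nonconstant. Then $|\nabla V|\le C(1+V)$ and $(D_x+D_y)V\ge V-C$. In the region of (H3) we claim that
\begin{equation}\label{eq:H3V}
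D_xV\ge\tfrac14V-C_K(1+\dd(x)).
\end{equation}
For (E2), if $\dd(x)^2\ge K$ then $\dd(y)\le2\dd(x)$, so $D_xV\ge sV/3$. Otherwise $V\le C_K$ and $D_xV\ge0$. For (E3), put $t=x-y$. If $|t|$ is large in terms of $K$, then $\nabla U(t)$ is a positive multiple of $t$, and
\[
x\cdot t=\tfrac12(|x|^2-|y|^2+|t|^2)\ge\tfrac14|t|^2 .
\]
So $D_xV\ge\frac14t\cdot\nabla U(t)\ge\frac14V$. For the other $t$, both $V$ and $|\nabla U(t)|$ are at most $C_K$. This proves \eqref{eq:H3V}.

The linear term in \eqref{eq:H3V} is absorbed by the phase, since $p\ge2$. Thus $h^0+JV$ satisfies (H1)--(H3), up to an additive constant, for each type and every $J$. The hypotheses are preserved by convex combinations. This covers sums of interactions and gives constants that are uniform over $J_e\in[0,J]$.

By Theorem \ref{thm:gibbs} it remains to check $R$-mixing. Case (i) is Corollary \ref{cor:crit}(c). Case (ii) follows from Corollary \ref{cor:crit}(b), since $\psi(1)=0$ when $J=0$.

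For (iii) we use two known facts about the $\phi^4$ model, which is the case $J=0$. First, the covariance of two spins in any external field, and hence for any boundary condition, is at most $\E^{\Lambda,0}[x_ix_j]$. This is the inequality of Ding, Song and Sun \cite{DSS}, transferred to $\phi^4$ in \cite{BD}. Second, for $\beta<\beta_c$ the latter decays exponentially in $|i-j|$, uniformly in $\Lambda$ \cite{ABF,PV2}. By Corollary \ref{cor:crit}(a) the model is $R$-mixing for every $R\ge R_0$. Now apply Corollary \ref{cor:crit}(b).
\end{proof}

\subsection{Two counterexamples}\label{sec:counter}

The boundary conditions in Theorem \ref{thm:main} must be restricted. Take $\Spin=\R$, $\phi=x^6$ and $V=(x^2-y^2)^2$, which is of type (E1). If all neighbours of a site have spin $M$, its law is proportional to
\[
\exp(-x^6-2dJx^4+4dJM^2x^2)\,dx .
\]
This law is even, and for every $J>0$ the mass of $[-1,1]$ tends to zero as $M\to\infty$. So its spectral gap tends to zero, although the system is $R$-mixing for small $J$.

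\begin{proof}[Proof of Theorem \ref{thm:counter}]
For $x=(a,b)$ and $y=(a',b')$ let $V(x,y)=P_1P_2P_3$, where
\[
P_1=|x|^2+(a'-b')^2,\qquad P_2=(a'-a-1)^2+(b'-b)^2,\qquad P_3=(a-2b)^2+|y|^2 .
\]
The bond $\{i,i+1\}$ carries $JV(x_i,x_{i+1})$. In this proof constants may depend on $J$.

\emph{Mixing.} Let $\mu\propto e^{-|x|^2}dx$. The kernel $e^{-JV}$ is bounded, continuous and strictly positive. Divide it by its spectral radius on $L^2(\mu)$, and let $k_m$ be the $m$th iterate. By Jentzsch's theorem, $1$ is a simple eigenvalue of this compact operator and the rest of the spectrum has smaller modulus. As $k_1$ is bounded,
\[
k_m(x,y)=\zeta(x)\zeta^*(y)+O(e^{-\gamma m})
\]
uniformly in $x,y$, with $\zeta,\zeta^*$ bounded, continuous and positive. In particular the $k_m$ are bounded above, and bounded below on compact sets, uniformly in $m$.

Freezing $x_l$ affects only the maximal interval of $\Lambda$ containing $l$. If $l+n$ lies in that interval, replace the factor $k_n(x_l,x_{l+n})$ in the joint density of $(x_{l-n},x_l,x_{l+n})$ by $\zeta(x_l)\zeta^*(x_{l+n})$. Do the same on the left. The normalizations are bounded below for $\omega\in\Omega_R$, so the error in total variation is $O(e^{-\gamma n})$. After the replacement, the law of $(x_{l-n},x_{l+n})$ is the same whether or not $x_l$ is frozen. By the Markov property, (SM) holds.

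\emph{Absence of a gap.} Let $n$ be large. Put $z_{-1}=z_{n+1}=0$ and $z_i=(n+i,n)$ for $0\le i\le n$. On each bond of this configuration exactly one factor of $V$ vanishes, and the other two are of order $n^2$. Write $x_i=z_i+u_i$ with $u_i=(a_i,b_i)$, and let $\|u\|=\max_i|u_i|$. For $\|u\|\le2$, the sum $\sum_{i=-1}^nV(x_i,x_{i+1})$ is comparable to $n^4\mathcal Q(u)$, where
\[
\mathcal Q(u)=|u_{-1}|^2+(a_0-b_0)^2+\sum_{i=0}^{n-1}|u_{i+1}-u_i|^2+(a_n-2b_n)^2+|u_{n+1}|^2 .
\]
By Cauchy--Schwarz, $|u_i-u_0|^2\le n\mathcal Q$ for $0\le i\le n$. The forms $a-b$ and $a-2b$ are linearly independent, so $\|u\|^2\le Cn\mathcal Q$.

Thus the interaction energy is at least $\gamma n^3$ on $\{1\le\|u\|\le2\}$, and at most $C$ on $\{\|u\|\le n^{-3}\}$. On $\{\|u\|\le2\}$ the total phase varies by $O(n^2)$. The logarithms of the volumes of these three sets are $O(n\log n)$. Take $\Lambda=\{0,\dots,n\}$, $\omega=0$ and $f=\min(1,(2-\|u\|)_+)$. Then
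\[
\E|\nabla_\Lambda f|^2\le e^{Cn^2-\gamma n^3}\,\E f^2 .
\]
On the support of $f$ the total phase is at least $n^3$, while $Z^{\Lambda,0}\ge C^{-n}$. So the support has probability at most $\frac12$, and $\var(f)\ge\frac12\E f^2$. Hence (SG) fails.

The stationary Markov chain with transitions $k_1(x,y)\zeta(y)\mu(dy)/\zeta(x)$ is a tempered Gibbs measure. Its density on $\{-1,\dots,n+1\}$ with respect to the product of the measures $\mu$ is $\zeta^*(x_{-1})\prod_ik_1(x_i,x_{i+1})\,\zeta(x_{n+1})$. The two end factors are bounded above and below on the support of $f$. So the same test functions show that this measure has no spectral gap.
\end{proof}

\end{document}
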